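\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{defn}[thm]{Definition}

\DeclareMathOperator*{\argmax}{argmax}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\yh}{\widehat{\mathbf{y}}}
\newcommand{\Yh}{\widehat{Y}}
\newcommand{\acc}{\mathrm{acc}}
\newcommand{\er}{\mathrm{er}}
\newcommand{\regret}{\mathrm{regret}}
\newcommand{\decode}{\mathrm{decode}}

\title{A Short Proof of the Regret Transfer Bound\\ for the Multi-Label F-Measure}
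\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $F_\beta$-measure scores a multi-label prediction by combining its precision and recall. For problems with $s$ labels, \citet{Zhang+20} constructed surrogate losses from $s^2+1$ binary losses and bounded the $F_\beta$-regret by a multiple of the square root of the surrogate regret, with a factor $\ln s+1$ under the root. We give a shorter proof of their theorem, in which the only estimate specific to $F_\beta$ is a one-line telescoping sum. The proof has no case distinctions and solves no maximization problem. It also gives more: under the same hypotheses, $\ln s+1$ can be replaced by $2s/(s+1)$, which is always less than $2$. A further short argument proves calibration for all strictly proper composite binary losses, without the general theory of output codes.
\end{abstract}

%========== SECTION 1 ===========
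\section{Introduction}
\label{sec:intro}

In multi-label classification, each instance carries a subset of $s$ possible tags, and a predicted subset is often scored by the $F_\beta$-measure. Because this score is discrete, learning algorithms usually minimize a continuous surrogate loss and then decode the result into a set of tags. A \emph{regret transfer bound} says how much $F_\beta$-accuracy can be lost when the surrogate is minimized only approximately.

\citet{Zhang+20} introduced a surrogate $\psi$ that is a sum of $s^2+1$ copies of a binary loss $\phi$, along with a mapping $\decode$. Their main theorem (Theorem~5 there) states that if $\phi$ is $\lambda$-strongly proper composite, then every distribution $D$ and scoring function $\f$ satisfy
\begin{equation}
\regret_D^{F_\beta}[\decode\circ\f]
~\le~
\frac{1+\beta^2}{\beta}\sqrt{\frac{2(\ln s+1)}{\lambda}\cdot\regret_D^\psi[\f]}\,.
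\label{eqn:original}
\end{equation}
Their proof combines the standard plug-in argument with a bound on the length of the weight vectors used in decoding. To obtain that bound, they set the empty prediction aside, maximize $s$ rational functions separately over the size of the prediction, and estimate the resulting harmonic sum.

In this paper, we keep the plug-in argument and replace the part that concerns $F_\beta$. The main observation is that the maximizations are unnecessary: if the size of the prediction is left fixed, the sum is dominated by one that telescopes. The maximizations are also the source of the logarithm, so removing them gives a bound that does not grow with $s$. The separate treatment of the empty labeling disappears once that labeling is regarded as a set containing one dummy tag.

\textbf{Organization.}
Sections~\ref{sec:related} and~\ref{sec:prelim} cover earlier work and definitions. Section~\ref{sec:surrogates} writes out the surrogates, and Section~\ref{sec:bound} proves the bound. Section~\ref{sec:calibration}, which is not needed for Eq.~\eqref{eqn:original}, treats losses that are only strictly proper. Section~\ref{sec:relationship} compares the proof with the original one.

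%========== SECTION 2 ===========
\section{Related Work}
\label{sec:related}

\textbf{Consistent algorithms for the $F_\beta$-measure.}
\citet{Dembczynski+11} found $s^2+1$ statistics of the conditional label distribution that determine an optimal prediction, and \citet{Dembczynski+13} built a consistent plug-in algorithm on them. \citet{Zhang+20} expressed this structure as a low-rank factorization, and deduced calibration of their surrogates from a theorem of \citet{Ramaswamy+14} on output codes. We use the same factorization and verify it directly. \citet{Zhang26} has since computed the exact rank for $F_1$ and shown that convex calibrated surrogates for it need dimension of order $s^2$.

\textbf{Regret bounds for plug-in rules.}
Bounding the regret of a plug-in rule by its estimation error is classical \citep{Devroye+96}. For factorized losses, versions of this argument appear in \citet{Ramaswamy15}, \citet{Ciliberto+16}, \citet{Osokin+17} and \citet{Nowak+19b}, as well as in \citet{Zhang+20}. Eq.~\eqref{eqn:chain} below is this known argument.

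\textbf{Dependence on the number of labels.}
\citet{Nowak+19a} analyzed a least-squares surrogate for $F_1$. The constant $\sqrt2\,s$ in their learning rate, which includes a factor $\sqrt{s^2+1}$ for the dimension, already carries no logarithm. \citet{Mao+24} proved bounds independent of the number of labels for other families of multi-label surrogates.

\textbf{Proper losses.}
We use the composite losses of \citet{ReidWi10} and the strongly proper losses of \citet{Agarwal14}. \citet{Bao23} and \citet{BaoTa25} control estimation error under strictly proper losses through midpoint Jensen gaps. Section~\ref{sec:calibration} applies their idea on a finite grid.

%========== SECTION 3 ===========
\section{Preliminaries and Background}
\label{sec:prelim}

\subsection{Problem Setup}

Fix an instance space $\X$, a set of tags $[s]=\{1,\ldots,s\}$ with $s\ge1$, and $\beta>0$. All functions are taken to be measurable, and $\|\cdot\|$ without a subscript is the Euclidean norm.

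\textbf{$F_\beta$-measure.}
The score of a prediction $\yh\in\{0,1\}^s$ against a true labeling $\y\in\{0,1\}^s$ is
\[
F_\beta(\y,\yh)=\frac{(1+\beta^2)\sum_{j=1}^s y_j\widehat y_j}{\beta^2\|\y\|_1+\|\yh\|_1}\,,
\qquad\text{with } F_\beta(\zero,\zero)=1\,.
\]

\textbf{Regrets.}
Let $D$ be a distribution on $\X\times\{0,1\}^s$. A classifier $\h:\X\to\{0,1\}^s$ has accuracy $\acc[\h]=\E_{(x,\y)\sim D}[F_\beta(\y,\h(x))]$. Under a surrogate $\psi:\{0,1\}^s\times\R^d\to\R_+$, a scoring function $\f:\X\to\R^d$ has error $\er[\f]=\E_{(x,\y)\sim D}[\psi(\y,\f(x))]$. The two regrets are
\[
\regret_D^{F_\beta}[\h]=\sup_{\h'}\acc[\h']-\acc[\h]\,,
\qquad
\regret_D^{\psi}[\f]=\er[\f]-\inf_{\f'}\er[\f']\,.
\]
Given $\decode:\R^d\to\{0,1\}^s$, the pair $(\psi,\decode)$ is \emph{calibrated} if, for every $D$, $\regret_D^\psi[\f_m]\to0$ in probability implies $\regret_D^{F_\beta}[\decode\circ\f_m]\to0$ in probability.

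\subsection{Proper Composite Binary Losses}

For a binary loss $\phi:\{\pm1\}\times\R\to\R_+$, a probability $q\in[0,1]$ and a score $u\in\R$, put
\[
L(q,u)=q\,\phi(+1,u)+(1-q)\,\phi(-1,u)\,,
\qquad
\rho(q,u)=L(q,u)-\inf_{v\in\R}L(q,v)\,.
\]
Scores are turned into probabilities by an \emph{inverse link}, an injective map $\gamma^{-1}:\R\to[0,1]$ whose range contains $(0,1)$. We apply it to vectors coordinatewise.

\begin{defn}[\citealp{ReidWi10,Agarwal14}]
\label{def:proper}
The loss $\phi$ is \emph{strictly proper composite} with link $\gamma$ if $\rho(q,u)=0$ holds exactly when $q=\gamma^{-1}(u)$. For $\lambda>0$, it is \emph{$\lambda$-strongly proper composite} with link $\gamma$ if
\[
\rho(q,u)\ge\frac\lambda2\big(q-\gamma^{-1}(u)\big)^2
\qquad\text{for all } q\in[0,1],\ u\in\R\,.
\]
\end{defn}

\citet{Zhang+20} write $L(q,\gamma(q))$ in place of the infimum. Their conditions make the two equal, so every loss admitted there is admitted here. The form above also makes sense at $q\in\{0,1\}$ for the logistic loss, whose link is infinite at those points.

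%========== SECTION 4 ===========
\section{Surrogates for $F_\beta$}
\label{sec:surrogates}

\textbf{A dummy tag.}
Represent a labeling $\y\ne\zero$ by its set of tags $Y=\{j:y_j=1\}$, and represent $\y=\zero$ by $Y=\{0\}$. This is the familiar device of a tag meaning `none'. With $\Yh$ representing $\yh$ in the same way, we always have
\[
F_\beta(\y,\yh)=\frac{(1+\beta^2)\,|Y\cap\Yh|}{\beta^2|Y|+|\Yh|}\,,
\]
since the right side is $1$ when both labelings are $\zero$, and $0$ when exactly one is.

\textbf{Factorization.}
The pairs $(j,|Y|)$ with $j\in Y$ range over the set $I=([s]\times[s])\cup\{(0,1)\}$, which has $s^2+1$ elements. Define nonnegative vectors $\ba_\y,\w_{\yh}\in\R^I$ by
\[
a_{\y,jk}=\one\big(j\in Y,\ |Y|=k\big)\,,
\qquad
w_{\yh,jk}=\frac{(1+\beta^2)\,\one(j\in\Yh)}{\beta^2k+|\Yh|}\,.
\]
Summing $w_{\yh,jk}$ over $j\in Y$ at $k=|Y|$ gives
\begin{equation}
F_\beta(\y,\yh)=\ba_\y^\top\w_{\yh}\,.
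\label{eqn:factor}
\end{equation}

\textbf{Surrogate and decoding.}
For $\bu\in\R^I$, let
\begin{equation}
\psi(\y,\bu)=\sum_{i\in I}L(a_{\y,i},u_i)\,,
\qquad
\decode(\bu)\in\argmax_{\yh\in\{0,1\}^s}\ \gamma^{-1}(\bu)^\top\w_{\yh}\,,
\label{eqn:pair}
\end{equation}
with any rule for breaking ties. This is exactly the pair of \citet{Zhang+20}: their extra coordinate $0$ is our $(0,1)$, and their vector $\mathbf b_{\yh}$ is $-\w_{\yh}$. The surrogate is convex in $\bu$ whenever $\phi$ is convex in its score.

Write $\q(x)=\E[\ba_\y\mid x]\in[0,1]^I$. Since $L$ is affine in its first argument, we have $\E[\psi(\y,\bu)\mid x]=\sum_iL(q_i(x),u_i)$. Each term can be minimized separately, so\footnote{Near-minimizers can be chosen measurably. Take scores $v_1,v_2,\ldots$ whose loss pairs $(\phi(+1,v_m),\phi(-1,v_m))$ are dense among all such pairs, and at each $x$ use the first score within $\epsilon$ of $\inf_vL(q_i(x),v)$. These infima lie between $0$ and $\max\{\phi(+1,0),\phi(-1,0)\}$, so the quantity subtracted is finite.}
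\begin{equation}
\regret_D^\psi[\f]=\E_x\sum_{i\in I}\rho\big(q_i(x),f_i(x)\big)\,.
\label{eqn:separate}
\end{equation}

%========== SECTION 5 ===========
\section{Regret Transfer Bound}
\label{sec:bound}

\begin{thm}
\label{thm:main}
Let $\phi$ be $\lambda$-strongly proper composite with link $\gamma$, and let $(\psi,\decode)$ be given by Eq.~\eqref{eqn:pair}. Every distribution $D$ on $\X\times\{0,1\}^s$ and every $\f:\X\to\R^{I}$ satisfy
\[
\regret_D^{F_\beta}[\decode\circ\f]
~\le~
\frac{1+\beta^2}{\beta}\sqrt{\frac{2s}{s+1}\cdot\frac2\lambda\cdot\regret_D^\psi[\f]}\,.
\]
\end{thm}

This implies Eq.~\eqref{eqn:original} for every $s\ge1$, because $\frac{2s}{s+1}=1+\frac{s-1}{s+1}\le1+\frac{s-1}{s}\le1+\ln s$.

\begin{proof}
Put $K=(1+\beta^2)/\beta$. Given $\yh$, put $t=|\Yh|/\beta^2>0$. Since $\frac{t}{t+k}\le\frac{t+1}{t+k+1}$,
\begin{equation}
\frac{\|\w_{\yh}\|^2}{K^2}
~\le~\sum_{k=1}^s\frac{t}{(t+k)^2}
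~\le~\sum_{k=1}^s\Big(\frac{t+1}{t+k}-\frac{t+1}{t+k+1}\Big)
~=~\frac{s}{t+s+1}
~\le~\frac{s}{s+1}\,.
\label{eqn:telescope}
\end{equation}

Now let $\h$ be any classifier, and set $\p(x)=\gamma^{-1}(\f(x))$ and $\bd(x)=\w_{\h(x)}-\w_{\decode(\f(x))}$. The two weight vectors have a nonnegative inner product, so Eq.~\eqref{eqn:telescope} gives $\|\bd\|^2\le K^2\cdot\frac{2s}{s+1}$. The definition of $\decode$ gives $\p^\top\bd\le0$. By Eq.~\eqref{eqn:factor} and the Cauchy--Schwarz inequality for random vectors,
\begin{equation}
\acc[\h]-\acc[\decode\circ\f]
~=~\E_x\big[\q^\top\bd\big]
~\le~\E_x\big[(\q-\p)^\top\bd\big]
~\le~K\sqrt{\frac{2s}{s+1}\,\E_x\|\q-\p\|^2}\,.
\label{eqn:chain}
\end{equation}
Strong properness and Eq.~\eqref{eqn:separate} give $\E_x\|\q-\p\|^2\le\frac2\lambda\regret_D^\psi[\f]$. Taking the supremum over $\h$ finishes the proof.
\end{proof}

\textbf{Remark.}
Eq.~\eqref{eqn:chain} uses no property of $\phi$. It holds for any estimate $\p$ of $\q$ that is decoded by maximizing $\p^\top\w_{\yh}$, including the estimate made by the plug-in algorithm of \citet{Dembczynski+13}.

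%========== SECTION 6 ===========
\section{Calibration for Strictly Proper Losses}
\label{sec:calibration}

Theorem~\ref{thm:main} implies calibration when $\phi$ is strongly proper. \citet{Zhang+20} also obtain calibration when $\phi$ is only strictly proper, by citing \citet{Ramaswamy+14}. That statement too can be derived from Eq.~\eqref{eqn:chain}.

\begin{thm}
\label{thm:calibration}
If $\phi$ is strictly proper composite with link $\gamma$, then the pair in Eq.~\eqref{eqn:pair} is calibrated.
\end{thm}

\begin{proof}
Divide $[0,1]$ into $n$ equal intervals. To each interval $[z,z']$, with midpoint $\mu$, attach the gap
\[
\tfrac12\rho(z,u)+\tfrac12\rho(z',u)-\rho(\mu,u)\,.
\]
The affine function $L(\cdot,u)$ cancels here, so the gap does not depend on $u$. Taking $u=\gamma(\mu)$ shows that it is positive. Let $\delta_n>0$ be the least of the $n$ gaps.

Take any $q\in[0,1]$ and $u\in\R$, and put $p=\gamma^{-1}(u)$. The function $\rho(\cdot,u)$ is convex, being a supremum of affine functions. It is nonnegative and vanishes at $p$, so between $p$ and $q$ its values lie in $[0,\rho(q,u)]$. If $|q-p|\ge2/n$, then one of the intervals lies between $p$ and $q$, and its gap shows that $\delta_n\le\rho(q,u)$. As $|q-p|\le1$, we therefore always have
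\[
(q-p)^2\le\frac4{n^2}+\frac{\rho(q,u)}{\delta_n}\,.
\]
Using this in each coordinate in Eq.~\eqref{eqn:chain}, together with Eq.~\eqref{eqn:separate}, we get
\[
\regret_D^{F_\beta}[\decode\circ\f]
~\le~\frac{1+\beta^2}{\beta}\sqrt{\frac{8(s^2+1)}{n^2}+\frac{2}{\delta_n}\regret_D^\psi[\f]}\,.
\]
Given $\epsilon>0$, we can fix $n$ so large that the right side is below $\epsilon$ whenever $\regret_D^\psi[\f]\le\delta_n/n^2$. This proves calibration.
\end{proof}

%========== SECTION 7 ===========
\section{Relationship with the Proof of \citet{Zhang+20}}
\label{sec:relationship}

The two proofs of Eq.~\eqref{eqn:original} share the factorization, the plug-in inequality followed by Cauchy--Schwarz, and the use of strong properness. They differ in three places.

\textbf{The weights.}
This is the main difference. In our notation, the original proof maximizes each summand $t/(t+k)^2$ over $t$, finds the value $1/(4k)$ at $t=k$, and then bounds a harmonic sum. This allows the prediction a different size for each $k$, although it has only one size. Eq.~\eqref{eqn:telescope} keeps $t$ fixed, and needs only the fact that a fraction in $(0,1)$ grows when $1$ is added to its numerator and denominator. A logarithm enters this paper only when the result is compared with Eq.~\eqref{eqn:original}.

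\textbf{The empty labeling.}
The original proof carries an extra term through the factorization, the surrogate and the estimation error, and computes the norm for $\yh=\zero$ separately. With the dummy tag, that term is an ordinary coordinate and Eq.~\eqref{eqn:telescope} covers every prediction.

\textbf{Assembling the bound.}
The original proof applies Cauchy--Schwarz at each $x$, then the triangle inequality, and then Jensen's inequality. We apply Cauchy--Schwarz once, over instances and coordinates together, and drop a nonpositive cross term from $\|\bd\|^2$. Dropping this term saves a factor of $2$ in the squared norm over the triangle inequality, which lets a single formula cover small $s$ as well as large $s$.

%========== SECTION 8 ===========
\section{Conclusion}

The regret transfer bound of \citet{Zhang+20} follows from one telescoping sum and the usual plug-in inequality. The argument covers the same losses, distributions and scoring functions as the original, for all $s$ and $\beta$. It also shows that the constant in the bound is at most $2(1+\beta^2)/(\beta\sqrt\lambda)$, however many labels there are.

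\end{document}
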